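# An Error-Function Turnover Law for High-Order Langevin Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the mean transition time of the $n$-th order Langevin diffusion in a one-dimensional double well when the friction $\gamma$ tends to zero together with the temperature $\varepsilon$. For $n=3$, the Eyring–Kramers law of Wang and Zhu breaks down at $\gamma\asymp\varepsilon^{1/3}$, where the rate acquires the Mel'nikov–Meshkov factor. For every $n\ge4$, the breakdown occurs at $\gamma\asymp\varepsilon^{1/4}$, and the factor is instead $\operatorname{erf}(\alpha_*\gamma^2/\sqrt{8\varepsilon})$, with $\alpha_*$ explicit. This factor does not depend on $n$, involves only one of the two homoclinic loops, and differs from the prediction of classical turnover theory by an unbounded ratio. It is valid down to $\gamma^2=C\varepsilon\log^3(1/\varepsilon)$, and it fails by a power of $\varepsilon$ when $C$ is replaced by a small constant.

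## 1 Introduction

High-order Langevin diffusions were proposed as faster samplers of a Gibbs density $e^{-U/\varepsilon}$ [MMW21, DGI25]. In one space dimension, the diffusion of order $n\ge3$ has a position $\theta$, a momentum $p$ and auxiliary variables $r\in\mathbb R^k$, where $k=n-2$. It solves

$$
d\theta=p\,dt,\qquad dp=(-U'(\theta)+\gamma r_1)\,dt,\qquad dr=\gamma(Mr-pe_1)\,dt+\sqrt{2\gamma\varepsilon}\,e_k\,dB. \tag{1.1}
$$

The nonzero entries of $M$ are $M_{j,j+1}=1$, $M_{j+1,j}=-1$ and $M_{kk}=-1$. The measure $\Pi(dz)=e^{-H(z)/\varepsilon}dz$ is invariant, where $H=U(\theta)+(p^2+|r|^2)/2$.

Let $U$ be a double well with minima $m,s$ and saddle $\sigma$, and put $\lambda=-U''(\sigma)$. At fixed friction, sharp transition times are known for the overdamped diffusion [BEGK04] and the underdamped diffusion [LRS26]. Spectral versions cover many hypoelliptic operators [HHS08, BLM25]. Wang and Zhu [WZ26] treat $n=3$ in every dimension. In dimension one, their mean time from $m$ to $s$ is

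$$
[1+o(1)]\,\frac{\sqrt\lambda}{\mu_\sigma}\,T_\varepsilon,\qquad T_\varepsilon:=\frac{2\pi}{\sqrt{U''(m)}}\,e^{(U(\sigma)-U(m))/\varepsilon}, \tag{1.2}
$$

where $\mu_\sigma<\sqrt\lambda$ is the unstable rate at the saddle. They show that this is smaller than the underdamped value for every $\gamma$, and that $\mu_\sigma\to\sqrt\lambda$ as $\gamma\to0$.

The formula is therefore most favorable in the limit where the noise is switched off, so it cannot be uniform in $\gamma$. We ask: *how weak may the friction be at each order, and what replaces the Eyring–Kramers law beyond that point?*

The physics literature suggests two answers. Eliminating $r$ gives the memory kernel $\gamma^2(e^{\gamma tM})_{11}$, whose friction at a fixed nonzero frequency is of order $\gamma^{2n-3}$. Kramers' energy-diffusion criterion [Kra40] thus points to the threshold $\gamma^{2n-3}\asymp\varepsilon$.

The turnover theory of Mel'nikov and Meshkov [MM86, Mel91] was extended to memory friction by Pollak, Grabert and Hänggi [PGH89]. It uses the mean energies $\varepsilon d_\pm$ lost along the two homoclinic loops and treats successive losses as independent. It multiplies the rate by

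$$
\frac{\Upsilon(d_-)\Upsilon(d_+)}{\Upsilon(d_-+d_+)},\qquad \Upsilon(d)=\exp\left(\frac1{2\pi}\int_{\mathbb R}\frac{\log\big(1-e^{-d(\omega^2+1/4)}\big)}{\omega^2+1/4}\,d\omega\right). \tag{1.3}
$$

We prove that both answers are right for $n=3$. For $n\ge4$, the first gives the wrong threshold and the second gives the wrong factor.

The closest earlier observation we know is due to Reese, Tucker and Schenter [RTS95]. They found numerically that the initial energy loss near the barrier and the later vibrational relaxation probe different parts of the bath spectrum. We have not found the error-function law or its range in the literature, nor a published proof of any turnover formula for (1.1).

#### Reduction strategy

We write the mean transition time as $T_\varepsilon/\kappa$, where $\kappa$ is the number of transitions per crossing of the saddle. This is the reactive-flux idea [Cha78], combined with a renewal form of the capacity–hitting identity used in [LRS26, WZ26]; see also [LRR22].

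We then compute $\kappa$ from the energy of the particle in a slowly tilted potential. Energy balances along loops and averaging of the action are standard tools in the theory of separatrix crossing [Nei86, CET86]. The Wiener–Hopf calculation for $n=3$ is that of [MM86, Mel91]. The well estimates use coupling by change of measure, as in [ATW06, GW12].

#### Contributions

- We prove an explicit turnover law, the same for all orders $n\ge4$.
- We locate the lower end of its range up to a constant factor.
- We prove (1.3) for the third-order diffusion. It is thus the last member of the hierarchy that obeys the classical theory.

#### Technical novelty relative to the fixed-friction case

At fixed friction the prefactor is decided near the saddle. Here it depends on whole loops and on the bath between them. For $n=3$, white noise acts directly on the tilt, and the energy performs a random walk. For $n\ge4$ the tilt is differentiable, and its velocity remembers each loop. A particle that is reflected once then keeps losing energy, until adiabatic invariance limits the loss.

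#### Organization

Section 2 states the results and the flux representation. Section 3 computes $\kappa$, and Section 4 proves the main theorems. Section 5 gives an example and Section 6 concludes. Appendix A contains the well estimates, and Appendix B treats passages near the saddle.

## 2 Setting, Main Results, and Reactive-Flux Framework

### 2.1 Assumptions

**Assumption 2.1 (Double well).** The potential $U\in C^3(\mathbb R)$ has exactly three critical points $m<\sigma<s$, all nondegenerate. For large $|\theta|$ we have $\theta U'(\theta)\ge c\theta^2$, and $U''$ grows at most polynomially.

This covers the one-dimensional potentials of [WZ26]. Their parameter $L$ can be set to one by rescaling space. We normalize $\sigma=0$ and $U(0)=0$.

### 2.2 Notation and Conventions

Write $Z=(\theta,p,r)$, $x_m=(m,0,0)$, $x_s=(s,0,0)$ and $\ell=\log(1/\varepsilon)$. Let $S$ be the closed ball of radius $\varepsilon$ about $x_s$, and $A$ the closed ball of radius $\varepsilon^n$ about $x_m$. The hitting time of a set is denoted by $\tau$ with that set as subscript. We put $\zeta_R=\inf\{t:H(Z_t)\ge R\}$. Constants $c,C>0$ depend only on $U$ and $n$, and $\varepsilon$ is always small.

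Let $\theta_+>0$ and $\theta_-<0$ be the homoclinic solutions of $\ddot\theta=-U'(\theta)$. Define

$$
\alpha_\pm=\int_{\mathbb R}|\theta_\pm|\,dt,\qquad b_\pm=\int_{\mathbb R}\theta_\pm^2\,dt,\qquad \alpha_*=\min(\alpha_-,\alpha_+).
$$

### 2.3 Main Results

**Theorem 2.2 (Error-function law).** Let $n\ge4$. Under Assumption 2.1 there are constants $0<c_*<C_*$ with the following properties.

(i) Uniformly for $C_*\varepsilon\ell^3\le\gamma^2\le\ell^{-20}$, as $\varepsilon\downarrow0$,

$$
\mathbb E_{x_m}[\tau_S]=[1+o(1)]\,\frac{T_\varepsilon}{\operatorname{erf}\big(\alpha_*\gamma^2/\sqrt{8\varepsilon}\big)}. \tag{2.1}
$$

(ii) For $\varepsilon^2\le\gamma^2\le c_*\varepsilon\ell^3$, the mean time exceeds the right side of (2.1) by a factor of at least $\varepsilon^{-1/12}$.

(iii) For $\varepsilon\le\gamma\le\ell^{-10}$, we have $\mathbb E_{x_m}[\tau_S]/T_\varepsilon\to1$ if and only if $\gamma^4/\varepsilon\to\infty$.

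**Theorem 2.3 (Third-order turnover).** Let $n=3$, fix $c_0>0$, and put $d_\pm=b_\pm\gamma^3/\varepsilon$. Under Assumption 2.1, uniformly for $c_0\varepsilon^{1/3}\le\gamma\le\ell^{-10}$,

$$
\mathbb E_{x_m}[\tau_S]=[1+o(1)]\,\frac{\Upsilon(d_-+d_+)}{\Upsilon(d_-)\Upsilon(d_+)}\,T_\varepsilon .
$$

Both theorems are proved in Section 4.

**Remark 2.4 (Comparison with turnover theory).** For $n\ge4$, the mean loss per loop found in (3.5) below corresponds to $d_\pm=\alpha_\pm^2\gamma^4/(2\varepsilon)$. The factor in (2.1) is therefore $\operatorname{erf}(\frac12\sqrt{\min d_\pm})$. As $d_\pm\to0$ it is of order $\sqrt{d_\pm}$, whereas (1.3) is of order $d_\pm$. At the lower end of the range in (i), the two differ by a factor $\varepsilon^{-1/2+o(1)}$.

**Remark 2.5 (Comparison between orders).** At $\gamma\asymp\varepsilon^{1/3}$, the third-order mean time exceeds $T_\varepsilon$ by a constant factor. It then also exceeds the underdamped Eyring–Kramers value, which is asymptotic to $T_\varepsilon$. At the same friction, every higher order is slower by a further factor of order $\varepsilon^{-1/6}$.

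### 2.4 Reactive-Flux Results

Let $\Theta(\theta,p,r_1,r_2,r_3,\dots)=(\theta,-p,r_1,-r_2,r_3,\dots)$. Conjugation by $\Theta$ gives the adjoint of the generator in $L^2(\Pi)$. We extend each process to negative times by requiring that, given $Z_0$, the path $(\Theta Z_{-t})_{t\ge0}$ be an independent solution of (1.1) from $\Theta Z_0$. With the unnormalized initial measure $\Pi$, this gives a stationary measure $\mathbb P_\Pi$.

Let $\nu$ be the intensity under $\mathbb P_\Pi$ of transitions from $A$ to $S$. Set

$$
\nu_0=\int_{\{\theta=0\}}p_+e^{-H/\varepsilon}\,dp\,dr=\varepsilon(2\pi\varepsilon)^{k/2},\qquad \kappa=\nu/\nu_0 .
$$

Under $\mathbb P^0$, the process starts with $\theta_0=0$ and $p_0=\sqrt{2\varepsilon X}$. Here $X$ is a standard exponential variable, and $r_0\sim N(0,\varepsilon I)$ is independent of $X$.

Let $\mathcal F$ be the event that $Z$ reaches $S$ before the next zero of $\theta$. Let $\mathcal B$ be the event that $Z$ has visited $A$ since the previous zero. Write $q(z)=\mathbb P_z(\tau_A<\tau_S)$.

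**Proposition 2.6 (Flux representation).** Let $n\ge3$ and $\varepsilon\le\gamma\le1$.

(i) Uniformly in $\gamma$, $\mathbb E_{x_m}[\tau_S]=[1+o(1)]\,T_\varepsilon/\kappa$.

(ii) We have $\mathbb P^0(\mathcal F\cap\mathcal B)\le\kappa\le\min\{\mathbb P^0(\mathcal F),\mathbb P^0(\mathcal B)\}$, and also $\kappa=\mathbb E^0[q(0,-p_0,r_0)-q(0,p_0,r_0)]$.

(iii) There is a constant $C_1$ such that, if $H(z)\le-C_1\varepsilon\ell$, then with probability at least $1-\varepsilon^2$ the process from $z$ reaches $A\cup S$ before $\theta$ vanishes.

*Proof.* See Appendix A. ∎

## 3 Transmission Asymptotics

### 3.1 Separatrix Reduction

Throughout this section $\gamma\le\ell^{-10}$. Put

$$
y=r+\gamma\theta e_1,\qquad \beta=\gamma y_1,\qquad V=U+\tfrac12\gamma^2\theta^2,\qquad E=\tfrac12p^2+V(\theta)-\beta\theta .
$$

Direct substitution gives the exact identities

$$
H=E+\tfrac12|y|^2,\qquad \ddot\theta=-V'(\theta)+\beta,\qquad dE=-\theta\,d\beta . \tag{3.1}
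$$

Thus $E$ is the energy of the particle in a potential with tilt $\beta$. The bath satisfies

$$
y_t=\sqrt\varepsilon\,G(\gamma t)-\gamma^2\int_0^te^{\gamma(t-t')M}Me_1\,\theta_{t'}\,dt', \tag{3.2}
$$

where $dG=MG\,du+\sqrt2e_k\,d\tilde B$ and $\tilde B_u=\sqrt\gamma B_{u/\gamma}$. Under $\mathbb P^0$, the process $G$ is stationary with standard Gaussian marginals. It is independent of $X$, and its law does not depend on $\varepsilon$ or $\gamma$.

For $n=3$ we have $-Me_1=e_1$. For $n\ge4$ we have $-Me_1=e_2$, and

$$
\dot\beta=\gamma^2y_2,\qquad \dot E=-\gamma^2\theta y_2. \tag{3.3}
$$

By Itô's formula, $\exp\{(H(Z_t)-H(Z_0)-\gamma\varepsilon t+\frac\gamma2\int_0^tr_k^2)/2\varepsilon\}$ is a positive local martingale. Hence, from any starting point and with probability at least $1-\varepsilon$,

$$
H(Z_t)\le H(Z_0)+\gamma\varepsilon t+2\varepsilon\ell-\frac\gamma2\int_0^tr_k^2\,dt'\qquad\text{for all }t\ge0. \tag{3.4}
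$$

The next lemma is deterministic.

**Lemma 3.1 (Passages near the separatrix).** There is $\delta=\delta_\varepsilon\to0$ such that the following statements, and their mirror images for $\theta<0$, hold on any time interval where $|E|+|\beta|\le\ell^{-3}$.

(a) Suppose that $\theta=0$ and $p=p'\ge\varepsilon$ at some time, and that $\beta\ge-cp'$ while $0\le\theta\le\delta$. Then $\theta$ stays positive and reaches $\delta$ within time $C\ell$.

(b) An excursion above $\delta$ lasts at most $\ell$. It contributes $\alpha_++o(1)$ to $\int\theta\,dt$ and $b_++o(1)$ to $\int\theta^2dt$. A stay in $[0,\delta]$ of length at most $\ell^2$ contributes $o(1)$ to both.

(c) Suppose that, after such an excursion, $E\ge\varrho\ge\varepsilon^2$ and $\beta\ge-c\sqrt\varrho$ while $0<\theta<\delta$. Then $\theta$ reaches $0$ within time $C\ell$.

(d) While $E\le-\varepsilon^2$, the position does not vanish and each stay in $(0,\delta)$ lasts at most $C\ell$. Moreover, $\int_J|\theta|\,dt$ and $\int_J\theta^2dt$ are at least $c|J|/\ell$ for every interval $J$ of length at least $C\ell$.

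*Proof.* See Appendix B. ∎

### 3.2 The Error-Function Factor

Set $a=\gamma^2/\sqrt\varepsilon$ and $a_\pm=a\alpha_\pm$.

**Proposition 3.2 (Transmission for $n\ge4$).** Uniformly for $\sqrt\varepsilon\le\gamma\le\ell^{-10}$,

$$
\kappa\le[1+o(1)]\operatorname{erf}(a\alpha_*/\sqrt8).
$$

Equality holds if $\gamma^2\ge C_*\varepsilon\ell^3$ and $C_*$ is large enough.

*Proof.* It suffices to argue along a sequence on which $a$ has a limit in $[0,\infty]$. Put $\bar a=\min(a,1)$, and call an event *negligible* if its $\mathbb P^0$-probability is $o(\bar a)$. Define

$$
W=G_2(0),\qquad \Xi=X-a_+W-\tfrac12a_+^2,\qquad \mathcal F_0=\{\Xi<0\}.
$$

We will show that $\mathcal F$ and $\mathcal F_0$ differ by a negligible event.

Since $\bar a\ge\sqrt\varepsilon$, we may discard a negligible event and assume (3.4), together with

$$
H(Z_0)\le2\varepsilon\ell,\qquad X\ge\frac{\bar a}{\ell},\qquad \sup_{u\le1}|G(u)|\le\ell,\qquad \sup_{u\le\gamma\ell^2}|G(u)-G(0)|\le\ell^2\sqrt\gamma .
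$$

Then $H\le5\varepsilon\ell$ on $[0,1/\gamma]$, so $Z$ is bounded there. By (3.3), $|E|+|\beta|\le2\varepsilon\ell+C\gamma$ on this interval, and Lemma 3.1 applies.

Expanding the exponential, fix $u_0\in(0,1)$ such that, for $0\le u\le u_0$,

$$
(e^{uM})_{12}\ge0,\qquad (e^{uM})_{22}\ge\tfrac34,\qquad (-1)^k(e^{uM})_{k2}\ge cu^{k-2}.
$$

*Step 1 (one loop).* Let $Y_t=\int_0^t\theta$. As long as $\theta\ge0$ and $\gamma t\le u_0$, (3.2) gives $\beta\ge-\gamma\sqrt\varepsilon\,\ell$. The square of this bound is $o(\varepsilon\bar a/\ell)$. By Lemma 3.1(a),(b), the particle makes an excursion above $\delta$, which ends at a time $t_1\le C\ell$.

Let $J$ be the following stay in $(0,\delta)$, stopped at time $\ell^2$. On $J$ we have $Y_t=\alpha_++o(1)$. Up to the end of $J$, (3.2) gives

$$
y_2/\sqrt\varepsilon=W+o(1)+[1+o(1)]\,aY_t .
$$

By (3.3), $d(E/\varepsilon)=-a\,(y_2/\sqrt\varepsilon)\,dY$. Integrating, we obtain

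$$
|E_t/\varepsilon-\Xi|\le\eta\Sigma\quad\text{on }J,\qquad \Sigma:=a(1+|W|+a), \tag{3.5}
$$

with a deterministic $\eta=\eta_\varepsilon\to0$. We may take $\eta\ge1/\ell$.

The event $\{|\Xi|\le\sqrt\eta\,\Sigma\}$ is negligible. For bounded $a$, this holds because $X$ has density at most one and is independent of $W$. For $a\to\infty$, it holds because $\Xi/\Sigma\to-\alpha_+^2/2$ in probability.

If $\Xi>\sqrt\eta\,\Sigma$, then $E\ge\varepsilon a/\ell$ on $J$, and Lemma 3.1(c) returns the particle to $\theta=0$. It has not visited $S$, because $E=o(1)$ throughout. Hence $\mathcal F\setminus\mathcal F_0$ is negligible.

*Step 2 (persistence of the loss).* Assume now that $\gamma^2\ge C_*\varepsilon\ell^3$ and $\Xi<-\sqrt\eta\,\Sigma$. Then $E_{t_1}\le-\varepsilon^2$ and $W+a_+/2>0$. Put $u_1=\ell^{-1/4}$ and

$$
\mathcal N=\Big\{0<W+\tfrac12a_+\le\sup_{u\le u_1}|G_2(u)-W|\Big\}\cup\Big\{\sup_{u\le1}|G(u)|>\ell^{1/8}\Big\}.
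$$

This event depends only on $G$, and its probability tends to zero. Since $\mathbb P^0(\mathcal F_0\mid G)\le C\bar a(1+|W|)$, the Cauchy–Schwarz inequality shows that $\mathcal F_0\cap\mathcal N$ is negligible. We work outside $\mathcal N$.

We claim that $y_2>0$ on $[t_1,u_0/\gamma]$. Up to the first time at which this fails, $E$ decreases by (3.3). So $E\le-\varepsilon^2$ and $\theta>0$ up to that time, and (3.2) gives

$$
y_2(t)/\sqrt\varepsilon\ge G_2(\gamma t)+\tfrac34aY_t .
$$

If $\gamma t\le u_1$, the right side is at least $G_2(\gamma t)+a_+/2$, which is positive. If $\gamma t\ge u_1$, Lemma 3.1(d) gives

$$
aY_t\ge c\,u_1\frac{\gamma}{\sqrt\varepsilon\,\ell}\ge c\,\ell^{1/4},
$$

so the right side is again positive. The claim follows.

*Step 3 (capture).* For $u_0/2\le\gamma t\le u_0$, (3.2) and Lemma 3.1(d) give

$$
(-1)^ky_k(t)\ge c\gamma^2Y_{u_0/(4\gamma)}-\sqrt\varepsilon\,\ell^{1/8}\ge c\gamma/\ell .
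$$

Here $r_k=y_k$, since $k\ge2$. By (3.4),

$$
H(Z_{u_0/\gamma})\le5\varepsilon\ell-c\gamma^2/\ell^2\le-C_1\varepsilon\ell,
$$

provided $C_*$ is large. The Markov property at time $u_0/\gamma$ and Proposition 2.6(iii) show that $\mathcal F_0\setminus\mathcal F$ is negligible.

*Step 4 (time reversal).* The path $(-\Theta Z_{-t})_{t\ge0}$ solves (1.1) with potential $U(-\theta)$. It starts from $(0,p_0,-r_1,r_2,\dots)$, so it has the same variables $X$ and $W$. Steps 1–3 therefore compare $\mathcal B$ in the same way with

$$
\mathcal B_0=\{X<a_-W+\tfrac12a_-^2\}.
$$

Because $X>0$, the events $\{X<b(W+b/2)\}$ increase with $b>0$. So $\mathcal F_0$ and $\mathcal B_0$ are nested. If $\varphi$ is the standard Gaussian density, then

$$
\mathbb P^0\big(X<bW+\tfrac12b^2\big)=\int_{-b/2}^\infty[\varphi(w)-\varphi(w+b)]\,dw=\operatorname{erf}(b/\sqrt8).
$$

For $b=a\alpha_*$ this is comparable to $\bar a$. The inequalities in Proposition 2.6(ii) complete the proof. ∎

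### 3.3 The Adiabatic Bound

Step 3 above requires $\gamma^2\ge C_*\varepsilon\ell^3$. We now show that a condition of this order is necessary.

**Proposition 3.3 (Adiabatic suppression).** Let $n\ge4$. If $c_*$ is small enough and $\varepsilon^2\le\gamma^2\le c_*\varepsilon\ell^3$, then $\kappa\le C\ell^{5/2}\varepsilon^{9/100}a$.

*Proof.* Put

$$
\varrho=\varepsilon\ell/100,\qquad R=2n\varepsilon\ell,\qquad t_*=\varepsilon^{-1/10},\qquad D=\gamma^2\sqrt{\varepsilon\ell}.
$$

Note that $t_*D=o(\varepsilon^{4/3})$.

*Step 1 (the action).* Let $I(E,\beta)$ be the area of $\{(\theta,p):\theta>0,\ p^2/2+V(\theta)-\beta\theta\le E\}$. For $-2\varrho\le E\le-\varrho/8$ and $|\beta|\le\varepsilon\ell^2$, this set is bounded by a periodic orbit of the equation with frozen tilt $\beta$. If $\mathsf T$ is its period and $\alpha=\oint\theta\,dt$, then

$$
\partial_EI=\mathsf T=[1+o(1)]\,\ell/\sqrt\lambda,\qquad \partial_\beta I=\alpha\le C. \tag{3.6}
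$$

To obtain the two estimates, note that the minimum of $\theta$ on the orbit is $\varepsilon^{1/2+o(1)}\gg|\beta|$. Hence $\ddot\theta=(\lambda+O(\delta')+o(1))\theta$ on $\{\theta\le\delta'\}$, for any small fixed $\delta'$. Comparison with hyperbolic cosines gives the time and the integral of $\theta$ in this region. The time spent outside it is bounded.

On $\{H\le R,\ E\ge-2\varrho\}$ we have $|y|\le C\sqrt{\varepsilon\ell}$, and so $|\beta|\le C\sqrt{c_*}\,\varepsilon\ell^2$. Let $I_\circ=I(-\varrho/2,0)$. By (3.6), we can fix $c_*$ so small that, on this set, $|\beta|\le\varepsilon\ell^2/2$ and

$$
I(-3\varrho/4,\beta)<I_\circ<I(-3\varrho/8,\beta).
$$

Define

$$
\mathcal D=\{\theta>0\}\cap\big(\{E\le-\varrho\}\cup\{-\varrho<E<-\varrho/4,\ I\le I_\circ\}\big).
$$

A path in $\{H\le R\}$ can enter $\mathcal D$ only at a point where $I=I_\circ$ and $-3\varrho/4<E<-3\varrho/8$.

*Step 2 (sampling the transitions).* Divide time into cycles, each beginning when $Z$ enters $A$ after a visit to $S$. By (3.4), after an entrance into either ball, $H$ stays below $-\varrho$ for time $t_*$ with probability at least $1-\varepsilon$.

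Suppose this happens both at the start of a cycle and at its first entrance into $S$. Then the cycle contains a step $[jt_*,(j+1)t_*]$, $j\in\mathbb Z$, that starts outside $\mathcal D$ and ends in $\mathcal D$. Therefore

$$
\nu\le2t_*^{-1}\,\mathbb P_\Pi(Z_0\notin\mathcal D,\ Z_{t_*}\in\mathcal D). \tag{3.7}
$$

By (A.3), the event $\{\zeta_R\le t_*\}$ has mass at most $Ct_*\varepsilon^{2n}$. Consider the rest of the event in (3.7). By (3.3), $|\dot E|+|\dot\beta|\le CD$ while $E\ge-2\varrho$. Thus, on all of $[0,t_*]$, we have $\theta>0$ and $-\varrho<E<-\varrho/4$, and $(E,\beta)$ stays within $\varepsilon^{4/3}$ of its initial value. In particular, $I_0>I_\circ\ge I_{t_*}$.

We also discard $\{\sup_{t\le t_*}|B_t|>\ell\sqrt{t_*}\}$. This event is independent of $Z_0$ and has probability at most $e^{-c\ell^2}$, while $\Pi(-\varrho\le H\le R)\le C\varepsilon^{-1/100}$. So the additional mass lost is at most $\varepsilon^{2n}$. The equation for $y_2$ now gives

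$$
|\dot\beta_t-\dot\beta_0|\le C\gamma^2\big(\gamma t_*\sqrt{\varepsilon\ell}+\gamma^2t_*+\ell\sqrt{\gamma\varepsilon t_*}\big)\le D\varepsilon^{1/6}. \tag{3.8}
$$

*Step 3 (one oscillation).* Let $\mathsf T_0,\alpha_0$ be the values at $(E_0,\beta_0)$. Compare the frozen orbit with these parameters to any solution that starts within $C\varepsilon^{4/3}$ of it and whose tilt stays within $\varepsilon^{4/3}$ of $\beta_0$.

Put $N=\sqrt\lambda\,|\Delta\theta|+|\Delta p|$, where $\Delta$ denotes the difference of the two solutions. As long as $N\le\varepsilon^{3/10}$, we have $\dot N\le KN+\varepsilon^{4/3}$. Here $K\le1.01\sqrt\lambda$ when the frozen orbit is in a small fixed neighborhood of the saddle. During the remaining bounded time, $K\le C$. Gronwall's inequality and (3.6) give

$$
N\le C\ell\,\varepsilon^{4/3-1.02}<\varepsilon^{3/10}\qquad\text{for a time }\mathsf T_0+1 .
$$

At the outer turning point $\dot p\le-c$, so the section $\{p=0\}$ is transversal there. The true path therefore reaches an outer turning point by time $\mathsf T_0+1$. Between consecutive such points it takes time $\mathsf T_0+O(\varepsilon^{1/4})$, and $\int\theta\,dt=\alpha_0+O(\varepsilon^{1/4})$. Applying the comparison to nearby frozen orbits also gives $|\mathsf T-\mathsf T_0|+|\alpha-\alpha_0|\le C\varepsilon^{1/4}$ along the path.

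By (3.1) and (3.6), $\dot I=\dot\beta\,(\alpha-\mathsf T\theta)$. The integral of $\alpha_0-\mathsf T_0\theta$ over a complete oscillation is $O(\ell\varepsilon^{1/4})$. With (3.8), each complete oscillation changes $I$ by at most $CD\ell^2\varepsilon^{1/6}$. There are at most $t_*$ of them, and the two incomplete ones contribute at most $CD\ell^2$. Hence

$$
I_\circ<I_0\le I_\circ+CD\ell^2 .
$$

*Step 4 (Gibbs mass).* The change of variables from $r$ to $y$ has Jacobian one. For fixed $y$, the last inequalities define a set of area at most $CD\ell^2$ in the half-plane $\{\theta>0\}$. Since $E_0\ge-\varrho$, the mass of these initial points is at most

$$
CD\ell^2e^{\varrho/\varepsilon}(2\pi\varepsilon)^{k/2}=C\ell^{5/2}\varepsilon^{-1/100}a\,\nu_0 .
$$

Now (3.7) gives $\kappa\le C\ell^{5/2}\varepsilon^{9/100}a+C\varepsilon^{3n/2}$. The last term is absorbed because $a\ge\varepsilon^{3/2}$. ∎

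### 3.4 The Third-Order Factor

**Proposition 3.4 (Transmission for $n=3$).** In the setting of Theorem 2.3, $\kappa$ equals the expression (1.3) up to $o(1)$.

*Proof.* Argue along a sequence on which $d=\gamma^3/\varepsilon$ has a limit in $(0,\infty]$. Start from $(0,\pm p_0,r_0)$, with $(p_0,r_0)$ as under $\mathbb P^0$. The estimates in Steps 1 and 2 hold with probability tending to one.

*Step 1 (the energy process).* By (3.2) and (3.4), $|y|\le\sqrt\varepsilon\,\ell+C\gamma^2\ell^4$ on $[0,\ell^4]$. By (3.1),

$$
dE=(-\gamma^3\theta^2+\gamma^2y\theta)\,dt-\sqrt{2\gamma^3\varepsilon}\,\theta\,dB .
$$

On this interval the term $\gamma^2y\theta$ integrates to $o(\gamma^3)$. Put $Q_t=\int_0^t\theta^2$. The Dambis–Dubins–Schwarz theorem provides a Brownian motion $w$, independent of $Z_0$, such that

$$
E_t/\varepsilon=\xi(Q_t)+o(d),\qquad \xi(x)=X-d\,x+\sqrt{2d}\,w(x).
$$

In particular, Lemma 3.1 applies on $[0,\ell^4]$.

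Fix $x_0>0$. Suppose that $\xi(x)\le-d\,x/2$ for all $x\ge x_0$, and that $Q_t\ge x_0$ at some time $t\le\ell^2$. Then $E\le-\varepsilon^2$ on $[t,\ell^4]$. Lemma 3.1(d) shows that $\theta$ keeps its sign and that $Q_{\ell^4}\ge c\ell^3$. Therefore

$$
H(Z_{\ell^4})\le-c\gamma^3\ell^3+\varepsilon\ell^2+C\gamma^4\ell^8\le-C_1\varepsilon\ell,
$$

and Proposition 2.6(iii) captures the particle on its current side.

If $d\to\infty$, this criterion applies with $x_0=\frac12\min b_\pm$ after the first excursion. That excursion takes place by Lemma 3.1(a), since (3.2) gives $\pm\beta\ge-\gamma\sqrt\varepsilon\,\ell$ while $\pm\theta\ge0$. So $\kappa\to1$ by Proposition 2.6(ii), and (1.3) also tends to one.

*Step 2 (the limiting walk).* Suppose that $d$ has a finite limit. Then $|\beta|=o(\sqrt\varepsilon/\ell)$. Define signs and times by

$$
\varsigma_1=\pm,\qquad x_i=b_{\varsigma_1}+\dots+b_{\varsigma_i},\qquad \varsigma_{i+1}=\begin{cases}-\varsigma_i,&\xi(x_i)>0,\\ \varsigma_i,&\xi(x_i)\le0.\end{cases}
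$$

For fixed $j$, the first $j$ excursions have sides $\varsigma_1,\dots,\varsigma_j$. This follows by induction from Lemma 3.1. Indeed, after excursion $i$ we have $Q=x_i+o(1)$ and $E/\varepsilon=\xi(x_i)+o(1)$. Also $|\xi(x_i)|\ge2/\ell^{1/2}$, and the error is $o(|\xi(x_i)|)$ in probability, because $x_i$ ranges over a finite set and $\xi$ has a bounded density at each of its points. Parts (c) and (a) then give a crossing if $\xi(x_i)>0$, and part (d) gives a reflection otherwise.

The capture criterion with $x_0=\frac j2\min b_\pm$ holds with probability tending to one as $j\to\infty$. Let $h_\pm(x)$ be the probability that the limiting walk, started with $X=x$ and $\varsigma_1=\pm$, eventually stays on the right. Proposition 2.6(ii) gives

$$
\kappa\to\int_0^\infty e^{-x}f(x)\,dx,\qquad f:=(h_+-h_-)\mathbf 1_{(0,\infty)} .
$$

*Step 3 (Wiener–Hopf calculation).* Let $\mathsf G_\pm$ be the transition operator for an increment with law $N(-d_\pm,2d_\pm)$. Conditioning on the first step gives

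$$
h_+=\mathsf G_+(h_+-f),\qquad h_-=\mathsf G_-(h_-+f).
$$

Iterate these relations, using $h_+\to1$ and $h_-\to0$ at $-\infty$. This yields

$$
f+\sum_{i\ge1}(\mathsf G_+^i+\mathsf G_-^i)f=1\qquad\text{on }(0,\infty).
$$

Conjugation by $e^{-x/2}$ turns $\mathsf G_\pm$ into the Fourier multiplier $g_\pm=e^{-d_\pm(\omega^2+1/4)}$. Hence $\mathsf W_\psi(e^{-x/2}f)=e^{-x/2}$, where $\mathsf W_\psi$ is the Wiener–Hopf operator on $L^2(0,\infty)$ with symbol

$$
\psi=\frac{1-g_+g_-}{(1-g_+)(1-g_-)} .
$$

This symbol is bounded and at least one. Write $\psi=|\psi_0|^2$ with $\psi_0$ outer in the upper half-plane, so that $\mathsf W_\psi^{-1}=\mathsf W_{1/\psi_0}\mathsf W_{1/\psi_0}^*$. The unit vector $e^{-x/2}$ corresponds to the reproducing kernel at $i/2$. Therefore

$$
\int_0^\infty e^{-x}f\,dx=|\psi_0(i/2)|^{-2}=\exp\Big(-\frac1{2\pi}\int_{\mathbb R}\frac{\log\psi}{\omega^2+1/4}\,d\omega\Big),
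$$

which is (1.3). ∎

## 4 Proof of the Main Theorems

*Proof of Theorem 2.2.* By Proposition 2.6(i), the mean time is $[1+o(1)]T_\varepsilon/\kappa$. Part (i) follows from Proposition 3.2. Part (ii) follows from Proposition 3.3, because the error function is comparable to $a$ in that range and $9/100>1/12$.

If $\gamma^4/\varepsilon\to\infty$, part (i) gives $\kappa\to1$. Otherwise $a$ is bounded along a subsequence. On it, $\kappa$ stays bounded away from one, by Proposition 3.2 where $\gamma^2\ge\varepsilon$ and by Proposition 3.3 where $\gamma^2<\varepsilon$. This proves (iii). ∎

*Proof of Theorem 2.3.* The factor (1.3) is bounded below in the stated range. Combine Propositions 2.6(i) and 3.4. ∎

## 5 Illustration

For the quartic well $U=\frac14(\theta^2-1)^2-\frac14$, the homoclinic solutions are $\pm\sqrt2\operatorname{sech}t$. Thus $\alpha_\pm=\sqrt2\,\pi$ and $b_\pm=4$. In their respective ranges, the theorems give

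$$
\mathbb E_{x_m}[\tau_S]\sim\sqrt2\,\pi\,e^{1/(4\varepsilon)}\times
\begin{cases}
\Upsilon(8\gamma^3/\varepsilon)\big/\Upsilon(4\gamma^3/\varepsilon)^2,& n=3,\\[1mm]
1\big/\operatorname{erf}\big(\pi\gamma^2/(2\sqrt\varepsilon)\big),& n\ge4.
\end{cases}
$$

For $n\ge4$ and $\gamma=\varepsilon^{3/8}$, the transmission coefficient is asymptotic to $\sqrt\pi\,\varepsilon^{1/4}$. Formula (1.3) would give $\frac{\pi^2}{2}\varepsilon^{1/2}$.

## 6 Conclusion

At weak friction the Langevin hierarchy separates between orders three and four. The third-order diffusion follows the classical turnover formula. All higher orders share one error-function law, which holds until $\gamma^2$ is of order $\varepsilon\log^3(1/\varepsilon)$.

We have not determined the sharp constant in this last threshold, or the exact asymptotics below it. The results are one-dimensional. In higher dimensions the unstable orbit of the saddle need not return to it, so the loop analysis does not carry over.

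## Appendix A. Uniform Well Estimates and the Flux Representation

Here $\varepsilon\le\gamma\le1$, and $P_1$ is the time-one transition operator. The generator satisfies $\mathcal Le^{H/\varepsilon}=\gamma e^{H/\varepsilon}$. This excludes explosion and gives

$$
\mathbb E_ze^{H(Z_1)/\varepsilon}\le e^{1+H(z)/\varepsilon},\qquad \mathbb P_z(\zeta_R\le1)\le e^{1+(H(z)-R)/\varepsilon}. \tag{A.1}
$$

### A.1 Coupling

**Lemma A.1 (Harnack and gradient bounds).** Suppose that $U'$ is $K$-Lipschitz, with $K\ge1$. Put $\Lambda=CK^{2n-1}\gamma^{3-2n}\varepsilon^{-1}$. For bounded measurable $f$ and $g=P_1f$,

$$
\begin{aligned}
g(z')^2&\le e^{\Lambda|z-z'|^2}P_1f^2(z),\\
|g(z')-g(z)|^2&\le\big(e^{\Lambda|z-z'|^2}-1\big)\,(P_1f^2-g^2)(z).
\end{aligned} \tag{A.2}
$$

*Proof.* Drive a second copy $Z'$, started at $z'$, by the same noise, with an extra drift $\gamma^{2-n}v$ in its last coordinate. Put $\eta_1=Z'_1-Z_1$ and $\eta_j=\gamma^{j-2}(Z'_j-Z_j)$ for $2\le j\le n$, where the subscripts now denote coordinates. With $\eta_{n+1}=v$,

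$$
\dot\eta_j=\eta_{j+1}+\sum_{i\le j}c_{ji}(t)\eta_i,\qquad |c_{ji}|\le K .
$$

For $t<t_0\le1$, set $\xi_j=(t_0-t)^{j-n}\eta_j$ and $\xi=(\xi_1,\dots,\xi_n)$. Then

$$
(t_0-t)\dot\xi_j=(n-j)\xi_j+\xi_{j+1}+O(Kt_0|\xi|).
$$

The leading system is a controllable chain. We can therefore choose $\xi_{n+1}$ as a fixed linear function of $\xi$ so that all its eigenvalues equal $-2$.

Take $t_0=c/K$ with $c$ small. A quadratic Lyapunov function in the time $-\log(t_0-t)$ gives $|\xi(t)|\le C(1-t/t_0)|\xi(0)|$. Thus the two copies meet at time $t_0$, and $|v|\le Ct_0^{-n}|z-z'|$. Set $v=0$ afterwards.

The Girsanov density $\mathsf R$ that removes the extra drift satisfies $\mathbb E\mathsf R^2\le e^{\Lambda|z-z'|^2}$. Moreover, $g(z')=\mathbb E[\mathsf Rf(Z)]$ with $Z$ evaluated at time one. Both bounds follow from the Cauchy–Schwarz inequality. ∎

### A.2 Exit and Relaxation Bounds

For $R\ge0$, let $U_R$ be the $C^1$ function that equals $U$ on $\{U\le R+1\}$ and has $U_R''=1$ outside. Its derivative is $C(2+R)^C$-Lipschitz. The diffusions for $U$ and $U_R$ agree up to time $\zeta_R$.

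**Lemma A.2 (Polynomial bounds).** Put $\mathsf p=(2+R)/\varepsilon$. For $R\ge0$, $t\ge1$ and $H(z)\le R$,

$$
\mathbb P_\Pi(\zeta_R\le t)\le C(2+R)^{n/2}\,t\,e^{-R/\varepsilon}, \tag{A.3}
$$

$$
\mathbb P_z(\zeta_R\le t)\le\mathsf p^C\,t\,e^{(H(z)-R)/2\varepsilon}, \tag{A.4}
$$

$$
\mathbb P_z(\zeta_R\wedge\tau_{A\cup S}>t)\le\exp(\mathsf p^C-t\,\mathsf p^{-C}). \tag{A.5}
$$

*Proof.* *Step 1 (exit bounds).* For $h\ge0$, the set $\{H\le h\}$ has volume at most $C(2+h)^{n/2}$. Integrating the minimum of one and the second bound in (A.1) proves (A.3) for $t=1$. Stationarity gives all $t$. The same proof applies to $U_R$, which we use from now on.

Integrate the first inequality of (A.2) over a ball of radius $\mathsf p^{-C}$ about $z$. For a suitable $C$, $H$ varies by at most $\varepsilon$ on this ball. By invariance of $\Pi$,

$$
(P_1f(z))^2\le\mathsf p^Ce^{H(z)/\varepsilon}\,\Pi(f^2). \tag{A.6}
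$$

Taking $f=\mathbb P_\cdot(\zeta_R\le t)$, and using (A.1) for the first unit of time, gives (A.4).

*Step 2 (a Poincaré inequality).* Put $\varpi=e^{-U_R/\varepsilon}$. Monotonicity and confinement give

$$
\int_x^0\varpi\le C\varpi(x)\quad(m<x<0),\qquad \int_{-\infty}^x\varpi\le C\varpi(x)\quad(x<m).
$$

Integration by parts and the Cauchy–Schwarz inequality yield $\int_{-\infty}^0(g-g(m))^2\varpi\le C\int_{-\infty}^0(g')^2\varpi$. The same holds about $s$ on $(0,\infty)$.

By tensorization with the Gaussian variables, $\Pi$ conditioned on either half-space $\{\pm\theta>0\}$ has Poincaré constant at most $C$. The balls $A$ and $S$ have conditional probability at least $\varepsilon^C$. Hence, in $L^2(\Pi)$,

$$
\|g\|^2\le\varepsilon^{-C}\big(\|\nabla g\|^2+\|g\mathbf 1_{A\cup S}\|^2\big).
$$

*Step 3 (contraction).* Let $g=P_1f$ and $\mathsf Qf=g\mathbf 1_{(A\cup S)^c}$. The second inequality of (A.2) shows that $g$ is locally Lipschitz and that $\|\nabla g\|^2\le\Lambda(\|f\|^2-\|g\|^2)$. Step 2 then gives

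$$
\|\mathsf Qf\|^2\le\|g\|^2\le\mathsf p^C\big(\|f\|^2-\|\mathsf Qf\|^2\big).
$$

So $\mathsf Q$ contracts norms by a factor $1-\mathsf p^{-C}$, after enlarging $C$. For integers $j\ge1$ we have $\mathbb P_z(\tau_{A\cup S}>j)\le P_1\mathsf Q^{j-1}1(z)$. Since $\Pi$ has mass at most $e^{C/\varepsilon}$, (A.6) proves (A.5). ∎

Take $t=\mathsf p^{C'}$ with $C'$ large in (A.4) and (A.5). For every $R\ge1+2H(z)_+$, this gives $\mathbb P_z(\tau_{A\cup S}>\mathsf p^{C'})\le e^{-R/5\varepsilon}$. Consequently,

$$
\mathbb E_z[\tau_{A\cup S}]\le\varepsilon^{-C}(2+H(z)_+)^C. \tag{A.7}
$$

### A.3 Proof of Proposition 2.6

*Step 1 (capture and mass).* The position cannot vanish before $\zeta_0$. Apply (A.4) and (A.5) with $R=0$ and $t=\varepsilon^{-C'}$. This proves (iii).

Using (A.3) in place of (A.4) gives $\mathbb P_\Pi(\zeta_0\le\tau_{A\cup S})\le\varepsilon^{-C}$. Laplace's method therefore yields

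$$
\Pi(q)=\Pi(\theta<0)+O(\varepsilon^{-C})=[1+o(1)]\,\nu_0T_\varepsilon . \tag{A.8}
$$

*Step 2 (crossings).* By Lemma A.1 and truncation, $P_1$ maps bounded functions to continuous ones. Since $\Pi$ has a positive density on a connected space, the stationary process is ergodic. It thus alternates between $A$ and $S$ infinitely often in both time directions, and $\nu>0$.

We next recall the Kac–Rice argument, which shows that up-crossings of $0$ by $\theta$ have intensity $\nu_0$ and Palm law $\mathbb P^0$. The position is $C^1$ and has a bounded one-time density, so its zeros are simple by Bulinskaya's lemma. As the dyadic step $h$ decreases to zero, the number of $j$ with $\theta_{jh}<0<\theta_{(j+1)h}$ in a unit interval increases to the number of up-crossings.

For a bounded continuous path functional $F$, the substitution $\theta_0=-hx$ gives

$$
h^{-1}\,\mathbb E_\Pi[F;\ \theta_0<0<\theta_h]\longrightarrow\nu_0\,\mathbb E^0[F].
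$$

The bound (A.1) provides domination, since $\theta_h>0$ forces $p$ to exceed $x$. This identifies the intensity and the Palm law. Down-crossings are treated in the same way, with $p_0$ replaced by $-p_0$.

The event $\mathcal F$ holds at the last up-crossing of each transition, and $\mathcal B$ holds at the first. An up-crossing at which both hold is the only crossing of a transition. This proves the inequalities in (ii).

Now consider an excursion outside $A\cup S$ that ends in $S$. Its up-crossings minus its down-crossings equal one if it began in $A$, and zero otherwise. Taking intensities proves the identity in (ii).

*Step 3 (renewal identity).* By time reversal, $\Pi(q)$ is the stationary mass of the event that the most recent visit to $A\cup S$ was to $A$. Decompose this event according to the start of the current cycle and use the strong Markov property. This gives

$$
\Pi(q)=\nu\int_A\mathbb E_z[\tau_S]\,\mu(dz), \tag{A.9}
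$$

where $\mu$ is the probability law of the entrance point into $A$.

*Step 4 (flatness).* Put $\Psi_N(z)=\mathbb E_z[\tau_S\wedge N]$ and $\bar\Psi_N=\sup_A\Psi_N$. Then $\Psi_N(z)\le\bar\Psi_N+\mathbb E_z[\tau_{A\cup S}]$ for every $z$. By (A.1) and (A.7),

$$
(P_1\Psi_N^2)^{1/2}\le\bar\Psi_N+\varepsilon^{-C}\qquad\text{on }A .
$$

For $z\in A$, (A.1) gives $\mathbb P_z(\zeta_0\le1)\le e^{-c/\varepsilon}$. The Markov property and the Cauchy–Schwarz inequality then show that

$$
|\Psi_N-P_1\Psi_N|\le1+e^{-c/\varepsilon}(\bar\Psi_N+\varepsilon^{-C})\qquad\text{on }A .
$$

For the potential $U_0$ we have $\Lambda\le C\varepsilon^{2-2n}$. Since $A$ has radius $\varepsilon^n$, (A.2) shows that the laws $P_1(z,\cdot)$, $z\in A$, are within $C\varepsilon$ of each other in total variation. Another application of Cauchy–Schwarz gives

$$
\sup_A\Psi_N-\inf_A\Psi_N\le C\sqrt\varepsilon\,\bar\Psi_N+\varepsilon^{-C}.
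$$

By (A.9), $\inf_A\Psi_N$ is bounded in $N$. Hence so is $\bar\Psi_N$, and we may let $N\to\infty$. Since $\kappa\le1$, the integral in (A.9) is at least $T_\varepsilon/2$, which dominates $\varepsilon^{-C}$. Therefore $\mathbb E_z[\tau_S]=[1+o(1)]\,\mathbb E_{x_m}[\tau_S]$ uniformly on $A$. Equations (A.8) and (A.9) prove (i). ∎

## Appendix B. Passages Near the Saddle

*Proof of Lemma 3.1.* The hypothesis confines $(\theta,p)$ to a fixed compact set. By Taylor's formula, there is $\delta_0>0$ such that, for $0<\theta\le\delta_0$,

$$
-V'\ge\tfrac\lambda2\theta,\qquad -\lambda\theta^2\le V\le-\tfrac\lambda4\theta^2,\qquad V/\theta-V'\ge\tfrac\lambda4\theta .
$$

(a) Put $\omega_0=\sqrt{\lambda/2}$. While $0\le\theta\le\delta$, we have $\ddot\theta\ge\omega_0^2\theta-cp'$. For $c\le\omega_0/2$, variation of constants gives $\theta\ge\frac{p'}{2\omega_0}\sinh\omega_0t$, with $t$ measured from the crossing. This proves (a).

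(b) Fix $\delta$ first. An excursion above $\delta$ starts within $o(1)$ of the homoclinic orbit, and the force differs from $-U'$ by $o(1)$. By continuous dependence, it follows that orbit until its transversal return to $\delta$, uniformly over the admissible tilts. Now let $\delta=\delta_\varepsilon\to0$ slowly enough that the errors remain $o(1)$ and the duration is at most $\ell$.

During a stay in $[0,\delta]$ we have $|p|=o(1)$. If the stay lasts at most $\ell^2$, then

$$
\tfrac\lambda2\int\theta\,dt\le2\sup|p|+\int|\beta|\,dt=o(1).
$$

(c) For $c$ small,

$$
p^2=2(E-V+\beta\theta)\ge\varrho+\tfrac\lambda4\theta^2 .
$$

So $p$ stays negative, and the passage takes time at most $C\log(1/\varrho)\le C\ell$.

(d) The inequality $\beta\theta-V\ge\varepsilon^2$ excludes $\theta=0$. For $0<\theta\le\delta_0$ it implies

$$
\theta\ge c\varepsilon^2,\qquad \ddot\theta\ge V/\theta-V'\ge\tfrac\lambda4\theta .
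$$

Comparison with a hyperbolic cosine centered at the midpoint of a stay in $(0,\delta_0)$ bounds its length by $C\ell$. Every interval of length $C\ell$ thus contains a time at which $|\theta|\ge\delta_0$. Since the speed is bounded, both integral bounds follow. ∎
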